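\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Do}{\mathrm{Do}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\ML}{\mathbb{L}}
\newcommand{\MH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Vin}{V^{\mathrm{in}}}
\newcommand{\Vout}{V^{\mathrm{out}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{\textbf{Causal Abstraction by Decoherence}}
\author{Claude}
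\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and Tull ask when decoherence makes a classical causal model emerge as an abstraction of a quantum one. We show that loss together with slight noise suffices, whatever the dynamics. Consider a quantum model of a directed acyclic graph with at most $q$ qubits at each vertex. Its edges may use any number of carrier qubits, in any encoding, and each carrier arrives with probability $p$ and is depolarised with probability $\eta$. We construct a classical causal model on the same graph, whose variables are read from the lost carriers. It agrees with the quantum model under all interventions, entangled ones included, up to a diamond-norm error $O(\sqrt{pq/\eta})$ whose constant depends only on the graph. If each edge consists of several lossy steps, the error decays exponentially in their number, so that $O(\log q)$ steps suffice at a constant loss rate. For a single edge we obtain a form of quantum Darwinism in which the required redundancy is linear in the number of qubits of the system, where previous general theorems need it to be exponential. For a single edge the linear dependence is optimal, and without the noise the result fails even for $p$ of order $2^{-q}$.
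\end{abstract}

\section{Introduction}\label{sec:intro}

Most of science describes the world by classical causal models. Variables take values, each responds to its parents through its own mechanism, and common causes screen off their effects \cite{Pearl}. The underlying physics is quantum, and need not obey these rules \cite{WoodSpekkens}. One would therefore like to derive the classical description from the quantum one.

The theory of \emph{causal abstraction} \cite{Rubenstein,BeckersHalpern} says what such a derivation should deliver: a map from low-level states to high-level values which commutes with interventions. Lorenz and Tull \cite{LT} extend this theory to compositional models, so that the low level may be quantum and the high level classical. They raise the problem of determining when decoherence produces an abstraction of this kind \cite[Sections 7.2 and 8]{LT}.

\paragraph{Decoherence without a preferred basis.}
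The problem is easy if one postulates that every wire is completely dephased in a given basis, but that postulate puts the classical variables in by hand. We start from something weaker. A cause acts on its effects through many carriers, such as scattered particles. Most carriers miss any given effect, and those that arrive are slightly noisy. We assume nothing about the state in which they are emitted or how they are processed.

Three difficulties then arise. First, macroscopic systems have enormous dimension, so an error bound which is polynomial in the dimension says nothing about them. Second, causal paths separate and meet again, so an approximation on one edge must remain valid in the presence of entanglement with the others. Third, a common cause can send unboundedly many entangled pairs to its effects, so screening off is false for the carriers themselves. We overcome all three, with the following conclusion.

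\begin{center}
\fbox{Loss and noise together turn quantum models into classical causal models.}
\end{center}

The results are as follows.
\begin{itemize}
\item \emph{Emergence}: Every sufficiently lossy and noisy quantum model of a graph has an approximate constructive abstraction to a classical causal model of the same graph (Theorem~\ref{thm:main}). The abstraction also holds for individual mechanisms, for general interventions and for interchange queries.
\item \emph{Darwinism for large systems}: When $q$ qubits spread into an arbitrary qubit environment, a slightly noisy random fraction $p\ll 1/q$ of that environment receives only the outcome of one fixed measurement (Theorem~\ref{thm:darwin}). The bound does not depend on the size of the environment or of the fragment.
\item \emph{Sharpness}: For one edge, the scaling $p\sim 1/q$ cannot be improved. Without noise, one would need $p$ to be exponentially small in $q$ (Proposition~\ref{prop:sharp}).
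\end{itemize}

\paragraph{Related work.}
Quantum causal models are known to reduce to classical ones when they are diagonal in a product basis \cite{CostaShrapnel,Allen,BLO}. Ried et al.\ \cite{Ried} study the loss of coherence in the causal relation between two systems, and Ormrod and Barrett \cite{OrmrodBarrett} derive consistent histories from the causal structure of unitary circuits. We know of no earlier theorem deriving a classical causal model, with its interventions, from arbitrary dynamics on a general graph.

The closest quantitative results concern quantum Darwinism \cite{Zurek}. Brand\~ao, Piani and Horodecki \cite{BPH} proved that most small fragments of any environment receive an approximately measure-and-prepare channel, and Qi and Ranard \cite{QiRanard} strengthened this. Both bounds grow polynomially in the dimension $2^q$. Appendix~\ref{app:compare} compares the statements. For permutation-invariant outputs see \cite{ChiribellaDAriano}. Bounds logarithmic in the dimension are known in norms defined by local measurements \cite{BCY,BrandaoHarrow}, but these norms do not control what happens when two paths meet. We take from \cite{BPH,QiRanard,BrandaoHarrow} the idea of measuring part of the environment and applying the chain rule. Our counterexample without noise uses the antisymmetric state, whose failure of monogamy is well known \cite{CSW}.

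We also use a comparison of channels in the \emph{completely less noisy} order; see \cite{HRF,BGSW,HGNW,Hirche} for this order and related inequalities. The comparison we need, Lemma~\ref{lem:compare}, follows from the operator convexity of relative entropy along lines, in the sense of He, Saunderson and Fawzi \cite{HSF}. We claim no novelty for it, and give a direct proof from an integral formula of Lesniewski and Ruskai \cite{LR}. Finally, the decay of entanglement along noisy chains is studied in \cite{FMS,MPS}. Those results cover weaker noise, at rates which deteriorate with the number of carriers.

\subsection{Overview}

\paragraph{Models and abstraction.}
Section~\ref{sec:setup} fixes notation. Section~\ref{sec:models} defines \emph{lossy models}, which are the compositional models of graphs from \cite{LT} with loss and noise on every edge. Given such a model $\ML$, we seek a measurement $\tau_X$ at each vertex and a classical causal model $\MH$ such that
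\[
\tau\circ\widehat\ML_{\Do(S)}\ \approx\ \MH_{\Do(S)}\circ\tau
\]
for every set $S$ of intervened vertices. Here $\widehat\ML$ is $\ML$ with the records left in its environment as further outputs, so the equation covers the joint distribution of all the classical variables.

\paragraph{One edge.}
A noisy qubit which rarely arrives is less informative than a measured qubit which always arrives, even given quantum side information. Since this holds with side information, it extends to any number of carriers. In Section~\ref{sec:link} we deduce that conditioning on measurements of the lost carriers divides the mutual information across an edge by about $\eta/6p$. The conditioning is classical, so Pinsker's inequality gives a bound in trace distance with no dimensional factor.

\paragraph{The whole graph.}
Each child of a vertex keeps only $q$ qubits of what it receives. However entangled the carriers are, a child therefore acquires only $O(q)$ bits of correlation with those sent to its siblings, and conditioning on the records shrinks this too. A minimax argument makes the resulting classical description independent of the rest of the model. This is done in Section~\ref{sec:causal}. Section~\ref{sec:sharp} gives the lower bounds and Section~\ref{sec:discussion} some open questions. The longer proofs are in Appendix~\ref{app:proofs}.

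\section{Channels and information}\label{sec:setup}

All systems are finite-dimensional. A finite set is treated as a system whose states are diagonal. A \emph{measurement} is a channel into a finite set, and a \emph{preparation} is a channel out of one. Identity channels on untouched systems are left implicit. We write $\Phi\approx_\varepsilon\Psi$ when $\frac12\|\Phi-\Psi\|_\diamond\le\varepsilon$. That is, the outputs are within trace distance $\varepsilon$ for every input, which may be entangled with a reference system.

Entropies use natural logarithms. We use the following standard facts \cite{Wilde}. The conditional mutual information $I(A:B|C)$ is non-negative, obeys the chain rule, and does not increase under channels on $A$ or $B$. Moreover
\begin{equation}\label{eq:dim}
I(A:B)\le 2S(A),\qquad I(A:B|C)\le 2\ln\dim A .
\end{equation}
If $\omega$ is a state of $Z\otimes B$ and a classical variable $r$, then Pinsker's inequality gives
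\begin{equation}\label{eq:pinsker}
\tfrac12\Big\|\,\omega-\sum_r\Pr(r)\,\proj r\otimes\omega_{Z|r}\otimes\omega_{B|r}\Big\|_1\ \le\ \sqrt{I(Z:B|r)/2}.
\end{equation}

\begin{example}[Qubit channels]\label{ex:channels}
The \emph{depolarising channel} is $\cD_t(\rho)=t\rho+(1-t)\tr(\rho)\mathbf 1/2$. For $p,\eta\in[0,1]$, the \emph{carrier channel} is
\[
\cN_{p,\eta}(\rho)=p\,\cD_{1-\eta}(\rho)\ \oplus\ (1-p)\tr(\rho)\proj{\bot},
\]
where the flag $\bot$ says that the carrier was lost to the environment. This channel is not entanglement breaking if $p>0$ and $\eta<2/3$.

The \emph{six-state measurement} $M$ has effects $\frac13\proj\psi$, where $\psi$ ranges over the eigenvectors of the three Pauli matrices. Performing $M$ and then preparing the observed $\psi$ gives the channel $\cD_{1/3}$.
\end{example}

\section{Lossy models and queries}\label{sec:models}

Fix positive integers $q$ and $\ell$, and parameters $p\in(0,1]$ and $\eta\in[0,1]$.

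\begin{definition}[Link]
A \emph{link} of length $\ell$ is a channel
\[
\Lambda=\cN_{p,\eta}^{\otimes n_\ell}\circ K_\ell\circ\dots\circ\cN_{p,\eta}^{\otimes n_1}\circ K_1 ,
\]
where the numbers $n_h$ are arbitrary, and each \emph{relay} $K_h$ is an arbitrary channel into $n_h$ qubits.
\end{definition}

Let $G=(V,E)$ be a directed acyclic graph with a fixed topological order, and let $\Vin$ be a set of parentless vertices, called \emph{inputs}. Write $\Vout$ for the set of childless vertices, called \emph{sinks}.

\begin{definition}[Lossy model]
A \emph{lossy model} $\ML$ of $G$ consists of:
\begin{itemize}
\item for each vertex, a system $X$ of dimension at most $2^q$;
\item for each edge $e$, a link $\Lambda_e\colon C_e\to B_e$ of length $\ell$;
\item for each non-sink $X$, an \emph{emission} channel $g_X\colon X\to\bigotimes_{e\text{ out of }X}C_e$;
\item for each non-input $X$, a \emph{mechanism} channel $m_X\colon\bigotimes_{e\text{ into }X}B_e\to X$.
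\end{itemize}
The \emph{splitting} at a non-sink $X$ is $s_X:=\big(\bigotimes_{e\text{ out of }X}\Lambda_e\big)\circ g_X$.
\end{definition}

The channels $m_X$ and $s_X$ form a compositional model of $G$ in the sense of \cite[Section 7.2]{LT}. There is no bound on the dimensions of the edge systems $C_e$ and $B_e$.

\begin{example}[Classical models]
If $\eta<1$, a repetition code carries classical data along a link with arbitrarily small error, however small $p$ is. Hence lossy models approximate every causal Bayesian network on $G$ with at most $2^q$ values per variable. In particular, loss does not force causal influences to be weak.
\end{example}

\begin{example}[Entangled siblings]\label{ex:siblings}
Let $\ell=1$, and let $X$ send the two halves of $n$ Bell pairs to two children. About $p^2n$ pairs arrive on both sides, and they are still entangled if $\eta$ is small. For large $n$, the channel $s_X$ is therefore far from every channel with separable outputs.
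\end{example}

\paragraph{Queries.}
We use the queries of \cite{LT}. For a set $S$ of non-inputs, the \emph{opening query} $\ML_{\Do(S)}$ is a channel from the systems in $\Vin\cup S$ to the sinks. It is obtained by wiring the splittings and mechanisms together along $G$, except that for each $X\in S$ the incoming edges are discarded and $X$ is supplied from outside.

For an \emph{interchange query}, choose disjoint sets $S_1,\dots,S_a$ of non-inputs, none of which contains two vertices joined by a directed path. For each $j$, a separate copy of the model is run as far as the systems in $S_j$, and everything else in that copy is discarded. These systems are then fed into $\ML_{\Do(S_1\cup\dots\cup S_a)}$.

\begin{definition}[Classical description]\label{def:description}
A \emph{classical description} of a non-sink $X$ consists of a finite set $\bar X$, a channel
\[
\hat s_X\colon X\to\bar X\otimes\bigotimes_{e\text{ out of }X}B_e
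\]
which becomes $s_X$ when $\bar X$ is discarded, and a preparation $P_e\colon\bar X\to B_e$ for each outgoing edge. We write $\tau_X\colon X\to\bar X$ for the other marginal of $\hat s_X$, and define the \emph{decohered splitting}
\[
\hat s'_X(\rho):=\sum_{x\in\bar X}\tau_X(x|\rho)\,\proj x\otimes\bigotimes_e P_e(x).
\]
\end{definition}

Suppose that every non-sink has a classical description. Let $\widehat\ML$ and $\widehat\ML'$ be the models obtained by replacing each $s_X$ by $\hat s_X$ and $\hat s'_X$ respectively, with the $\bar X$ as extra outputs. Discarding these outputs from $\widehat\ML$ gives back $\ML$ exactly.

Choose in addition any measurement $\tau_W\colon W\to\bar W$ at each sink, and write $\tau_U:=\bigotimes_{X\in U}\tau_X$. Let $\MH$ be the classical causal model of $G$ with variables $\bar X$, all of them outputs, and mechanisms
\begin{equation}\label{eq:mech}
c_Y:=\tau_Y\circ m_Y\circ\bigotimes_{X\in\Pa(Y)}P_{X\to Y}.
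\end{equation}
Thus $\MH_{\Do(S)}$ takes values on $\Vin\cup S$, samples each other variable from its mechanism, and outputs all the values.

\begin{lemma}\label{lem:exact}
For every $S$ we have $\tau_{\Vout}\circ\widehat\ML'_{\Do(S)}=\MH_{\Do(S)}\circ\tau_{\Vin\cup S}$. The corresponding equation holds for every interchange query.
\end{lemma}

\begin{proof}
On the left, each vertex system $X$ is measured once, by $\tau_X$. The outcome is copied to the output and to the preparations on the outgoing edges. Discarding an edge amounts to discarding the copy that feeds it. If $X$ comes from a mechanism, group $\tau_X$ with that mechanism and its preparations to form $c_X$. This includes the case where $X$ is transplanted from another run. What results is the diagram of the same query for $\MH$, preceded by $\tau_X$ on each system supplied from outside.
\end{proof}

It remains to find classical descriptions for which $\widehat\ML$ is close to $\widehat\ML'$.

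\section{Decoherence along a link}\label{sec:link}

In this section and the next we assume that the \emph{redundancy}
\[
N:=\left\lfloor\frac{\eta}{6p}\right\rfloor
\]
is at least $1$. In that case $N\ge\eta/(12p)$.

\begin{lemma}\label{lem:compare}
Take any state of $R\otimes Q\otimes W$, where $Q$ is a qubit, and put $f(t):=I(R:\cD_t(Q)|W)$. Then $(1-t)f(t)/t^2$ is non-increasing on $(0,1)$. Consequently, whenever $p'\le\eta/6$,
\begin{equation}\label{eq:compare}
I(R:\cN_{p',\eta}(Q)\,|\,W)\ \le\ I(R:M(Q)\,|\,W).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{definition}[Record]\label{def:record}
The \emph{recorded step} on $n$ carriers is the following channel. Choose a bin $b_a\in\{1,\dots,N\}$ for each carrier $a$, and an index $j\in\{1,\dots,N\}$, all uniformly and independently. Then:
\begin{itemize}
\item if $b_a<j$, measure carrier $a$ with $M$ and output $\bot$ in its place;
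\item if $b_a=j$, send it through $\cN_{Np,\eta}$;
\item if $b_a>j$, discard it and output $\bot$ in its place.
\end{itemize}
The step also outputs its \emph{record}, consisting of $b$, $j$ and the measurement outcomes. For a link $\Lambda$, let $\hat\Lambda$ be the channel obtained by replacing each $\cN_{p,\eta}^{\otimes n_h}$ by a recorded step. Its record is the list of the records of its steps.
\end{definition}

In a recorded step each carrier arrives independently with probability $\frac1N\cdot Np=p$. Discarding the record of $\hat\Lambda$ therefore gives $\Lambda$. Only lost carriers are measured. An observer who holds the lost carriers can produce the record without touching the others, by first sampling $(b,j)$ conditionally on the pattern of losses.

\begin{proposition}\label{prop:contract}
Let $\Lambda\colon C\to B$ be a link of length $\ell$. Apply $\hat\Lambda$ to any state of $R\otimes C$, and let $r$ be the record. Then
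\[
I(R:B\,|\,r)\ \le\ N^{-\ell}\,I(R:C).
\]
\end{proposition}

\begin{proof}
Consider first one recorded step, applied to carriers $Q_1,\dots,Q_n$. Fix the bins $b$. Let $Y_j$ be the result of applying $M$ to every carrier in bin $j$, and let $D_j$ be the result of applying $\cN_{Np,\eta}$ to them instead. We claim that
\begin{equation}\label{eq:tensor}
I(R:D_j\,|\,Y_1\dots Y_{j-1})\ \le\ I(R:Y_j\,|\,Y_1\dots Y_{j-1}).
\end{equation}
To see this, replace $\cN_{Np,\eta}$ by $M$ one carrier at a time. Let $Q$ be the carrier being changed, and $W'$ the current outputs for the rest of its bin. By the chain rule, the quantity before the change is
\[
I(R:W'\,|\,Y_1\dots Y_{j-1})+I(R:\cN_{Np,\eta}(Q)\,|\,W'Y_1\dots Y_{j-1}).
\]
The change leaves the first term alone. Since $Np\le\eta/6$, it does not decrease the second, by \eqref{eq:compare}. This proves \eqref{eq:tensor}.

Averaging \eqref{eq:tensor} over $j$ and using the chain rule again,
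\[
\frac1N\sum_{j=1}^N I(R:D_j\,|\,Y_1\dots Y_{j-1})\ \le\ \frac1N\,I(R:Y_1\dots Y_N)\ \le\ \frac1N\,I(R:Q_1\dots Q_n).
\]
The average of the left side over $b$ is the mutual information between $R$ and the output of the step, given its record.

For a link, apply this at each step to the state conditioned on the earlier records, and average over those records. The relays cannot increase the conditional mutual information, so each step gains a factor $1/N$.
\end{proof}

\section{Causal decoherence}\label{sec:causal}

\subsection{Screening off}

By Example~\ref{ex:siblings}, we cannot ask that $\hat s_X$ and $\hat s'_X$ be close as channels. We show that the rest of a lossy model cannot tell them apart. Fix a vertex $X$ with $k\ge1$ children, and number its outgoing edges $1,\dots,k$ in the topological order of the children.

\begin{definition}[Context]
A channel $Z\otimes B\to\tilde Z$ is \emph{narrow} if it is a composite of channels
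\[
Z\to Z'\otimes Z'',\qquad Z'\otimes B\to Y,\qquad Z''\otimes Y\to\tilde Z,
\]
with $\dim Y\le2^q$. A \emph{context} for $X$ consists of a state of $X\otimes Z_0$ and channels $T_i\colon Z_{i-1}\otimes B_i\to Z_i$ for $i=1,\dots,k$, where $T_i$ is narrow for $i<k$. The systems $Z_i$ are arbitrary.

The \emph{output} of a channel $X\to\bar X\otimes B_1\otimes\dots\otimes B_k$ in this context is the state of $\bar X\otimes Z_k$ obtained by applying that channel and then $T_1,\dots,T_k$.
\end{definition}

\begin{proposition}[Screening off]\label{prop:screen}
The vertex $X$ has a classical description such that, in every context, the outputs of $\hat s_X$ and $\hat s'_X$ are within trace distance
\[
\varepsilon_X:=k\sqrt{kq/N^\ell}.
\]
A value of $\bar X$ is a pair $(\theta,r)$, where $r$ lists the records of the outgoing links and $\theta$ is an independent random seed. Each $P_i(\theta,r)$ is the state of $B_i$ conditioned on $r$, for some input state of $X$.
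\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{The abstraction theorem}

\begin{theorem}\label{thm:main}
Let $\ML$ be a lossy model of a graph $G=(V,E)$ whose out-degrees are at most $k$, and put
\[
\varepsilon:=|E|\sqrt{kq/N^\ell}.
\]
Give each non-sink the classical description of Proposition~\ref{prop:screen}, choose any measurements at the sinks, and define $\MH$ by \eqref{eq:mech}. Then the following hold.
\begin{enumerate}
\item \emph{Decoherence.} For every set $S$ of non-inputs, $\widehat\ML_{\Do(S)}\approx_\varepsilon\widehat\ML'_{\Do(S)}$.
\item \emph{Constructive abstraction.} For every set $S$ of non-inputs,
\[
\tau_{\Vout}\circ\widehat\ML_{\Do(S)}\ \approx_\varepsilon\ \MH_{\Do(S)}\circ\tau_{\Vin\cup S}.
\]
\item \emph{Consistency of mechanisms.} For every non-input $Y$,
\[
\tau_Y\circ m_Y\circ\bigotimes_{X\in\Pa(Y)}s_{X\to Y}\ \approx_\varepsilon\ c_Y\circ\tau_{\Pa(Y)},
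\]
where $s_{X\to Y}$ is the marginal of $s_X$ on the edge to $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix an input state, possibly entangled with a reference. Pass from $\widehat\ML$ to $\widehat\ML'$ by replacing $\hat s_X$ by $\hat s'_X$ at one vertex at a time. We claim that at each replacement the rest of the diagram is a context for $X$.

Evaluate the diagram in topological order. Let $Z_0$ consist of all systems other than $X$ which are present just before the splitting at $X$. These include the reference, the unused inputs and the earlier records. After the splitting, $B_i$ is touched only at the $i$th child. There it is either discarded, or it enters a mechanism whose output has dimension at most $2^q$. Every other box acts on systems other than $\bar X,B_1,\dots,B_k$. Grouping the boxes child by child therefore gives narrow channels $T_1,\dots,T_k$. This is so whether or not the other splittings have been replaced.

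By Proposition~\ref{prop:screen}, the replacement at $X$ changes the final state by at most $\varepsilon_X$. The out-degrees sum to $|E|$, so $\sum_X\varepsilon_X\le\varepsilon$.

(2) Apply $\tau_{\Vout}$ to both sides of (1) and use Lemma~\ref{lem:exact}.

(3) The left side is the diagram which applies $\hat s_X$ at each parent $X$, discards $\bar X$ and all edges not leading to $Y$, and then applies $\tau_Y\circ m_Y$. Replace each $\hat s_X$ by $\hat s'_X$ as in (1). The result is the right side.
\end{proof}

For $\ell=1$ the error is at most $|E|\sqrt{12kpq/\eta}$. For any fixed $p\le\eta/12$, it is at most $\delta$ as soon as $\ell\ge\log_2(|E|^2kq/\delta^2)$.

\begin{example}[A macroscopic system]
Take $q=10^{23}$, $\eta=0.06$ and $p=10^{-5}$, so that $N=1000$. With $\ell=10$ we have $\sqrt{q/N^\ell}<4\times10^{-4}$, whatever error correction the relays perform.
\end{example}

\begin{corollary}\label{cor:queries}
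The same classical descriptions have the following properties.
\begin{enumerate}
\item If $\Vin$ is empty, the joint distribution of all the variables $\bar X$ is within total variation distance $\varepsilon$ of $\prod_Y c_Y(y\,|\,\mathrm{pa}(y))$, which satisfies the causal Markov condition for $G$.
\item If any mechanisms $m_Y$ are replaced by other channels of the same type, Theorem~\ref{thm:main} continues to hold, and only the corresponding $c_Y$ change.
\item Every interchange query with $a$ source runs is consistent with the same query for $\MH$, up to error $(a+1)\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $S=\emptyset$. For (2), the classical descriptions do not depend on the mechanisms. For (3), each splitting occurs at most $a+1$ times in the diagram, and each occurrence lies in a context, as before. Replace the occurrences one at a time and apply Lemma~\ref{lem:exact}.
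\end{proof}

In the terminology of \cite{LT}, Theorem~\ref{thm:main} gives an approximate downward abstraction. Part (2) of the corollary gives an approximate upward one, in which local quantum interventions are mapped to local classical ones.

\subsection{Quantum Darwinism}

The case of a single edge has the following consequences.

\begin{theorem}\label{thm:darwin}
Let $A$ be a system of dimension at most $2^q$.
\begin{enumerate}
\item Every link $\Lambda$ of length $\ell$ with input $A$ satisfies $\Lambda\approx_\delta P\circ\tau$ for some measurement $\tau$ and preparation $P$, where $\delta=\sqrt{q/N^\ell}$.
\item Let $K$ be any channel from $A$ to $n$ qubits. For $F\subseteq\{1,\dots,n\}$, let $K_F$ be the marginal of $K$ on $F$, followed by $\cD_{1-\eta}$ on each qubit. There are preparations $P_F$ such that, for every system $R$ and every state $\rho$ of $A\otimes R$,
\[
\mathbb E_F\ \tfrac12\big\|K_F(\rho)-P_F\circ M^{\otimes n}\circ K(\rho)\big\|_1\ \le\ \sqrt{12pq/\eta}.
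\]
Here $F$ contains each qubit independently with probability $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply Proposition~\ref{prop:screen} with $k=1$ and the identity as emission. Take $T_1$ to be the identity, which is allowed since the last step of a context need not be narrow. Then discard $\bar X$.

(2) Apply (1) to $\Lambda=\cN_{p,\eta}^{\otimes n}\circ K$. Writing $F$ for the set of carriers that arrive, we have $\Lambda=\bigoplus_F\Pr(F)K_F$. Each state $P(\theta,r)$ is a conditional output state of the recorded step. It is therefore block diagonal in $F$, with weights $\Pr(F\,|\,b,j)$ that depend neither on $\theta$ nor on the measurement outcomes.

Define $P_F$ on an outcome $y$ of $M^{\otimes n}$ as follows. Sample $\theta$, and sample $(b,j)$ from its conditional distribution given $F$. Form the record $r$ by restricting $y$ to the bins below $j$. Output the normalised $F$-block of $P(\theta,r)$. On outcomes $y$ that never occur, define $P_F$ arbitrarily. By Bayes' rule,
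\[
P\circ\tau=\bigoplus_F\Pr(F)\,P_F\circ M^{\otimes n}\circ K .
\]
The trace norm is additive over blocks, and $q/N\le12pq/\eta$.
\end{proof}

The measurement $M^{\otimes n}\circ K$ in (2) is the same for every fragment and every input. It may be trivial, as it must be when $K$ is a constant channel.

\begin{remark}[Other carriers]
For carriers of dimension $D$, replace $M$ by the measurement given by a finite weighted $2$-design. The proofs are then unchanged, with $1/(D+1)$ in place of $1/3$ and $D(D+1)$ in place of $6$. Further, any noise channel with a full-rank Choi matrix has the form $\cD_{1-\eta}\circ\Phi$ for some $\eta>0$ and some channel $\Phi$, and $\Phi$ can be absorbed into the relay.
\end{remark}

\section{Sharpness}\label{sec:sharp}

For the graph $X\to Y$ with input $X$, Theorem~\ref{thm:main}(1) says that the channel from $X$ to $Y$ is close to a measure-and-prepare channel. The first two parts of the next result show that this needs both the stated amount of loss and some noise. The third shows that $p$ must decrease polynomially in $q$ even when the output is classical.

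\begin{proposition}\label{prop:sharp}
Let $\ell=1$.
\begin{enumerate}
\item If $\eta\le1/3$ and $pq\ge3$, there is a lossy model of $X\to Y$ whose channel is at distance at least $1/5$ from every measure-and-prepare channel.
\item If $\eta=0$ and $p(2^q-1)\ge4$, there is such a model at distance at least $1/3$.
\item If $\eta\le1/10$, $q\ge4$ and $p^2q\ge3$, there is a lossy model of $X\to W\leftarrow X'$, with $W$ classical, whose channel is at distance at least $3/10$ from $c\circ(\tau_X\otimes\tau_{X'})$ for all measurements $\tau_X,\tau_{X'}$ and all classical channels $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The example for (2) spreads a single excitation over many carriers. With probability about $p$, the excitation arrives and brings a whole $q$-qubit system with it. A fixed amount of noise hides it among false excitations. Weak noise without loss is not enough either, since it can be corrected.

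\section{Discussion}\label{sec:discussion}

\paragraph{What is assumed.}
Theorem~\ref{thm:main} takes as given the graph, the bound on the vertex systems, and the division of each edge into carriers that suffer independent loss and noise. From these it derives the classical variables, their mechanisms and the Markov condition. The variables may have very many values, and we do not claim that any one child learns them in full.

\paragraph{Classical outputs.}
Fix $\eta$ and $\ell=1$. When the sinks are measured, our bounds place the critical value of $p$ between the orders $1/q$ and $1/\sqrt q$. We do not know its true order. Nor do we know whether noise is needed in this case, since the example in Proposition~\ref{prop:sharp}(2) has a quantum output.

\paragraph{Moderate loss.}
The exponential decay in $\ell$ is proved for $p\le\eta/12$. It would be interesting to know the full range of $(p,\eta)$ for which $O(\log q)$ steps suffice.

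\paragraph{General quantum causal models.}
We have worked with compositional models, in which each edge carries its own system. In the quantum causal models of \cite{Allen,BLO}, the children of a vertex need only read commuting algebras, so it is not clear on which systems loss should act. Our theorem does not cover this generality.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We first recall the formula of \cite{LR}. For positive definite matrices $\rho,\sigma$ and $u\in[0,1]$, define a map on matrices by $J_u(x):=(1-u)\sigma x+u\,x\rho$. It is positive definite for the Hilbert--Schmidt inner product, and
\begin{equation}\label{eq:integral}
\tr\rho(\ln\rho-\ln\sigma)-\tr\rho+\tr\sigma=\int_0^1(1-u)\,\big\langle\rho-\sigma,\,J_u^{-1}(\rho-\sigma)\big\rangle\,du .
\end{equation}
Indeed, take orthonormal eigenbases with $\rho\ket{v_i}=a_i\ket{v_i}$ and $\sigma\ket{w_j}=b_j\ket{w_j}$. Then $\ket{w_j}\bra{v_i}$ is an eigenvector of $J_u$ with eigenvalue $(1-u)b_j+ua_i$. The component of $\rho-\sigma$ along it is $(a_i-b_j)\langle w_j|v_i\rangle$. So \eqref{eq:integral} follows by summing the scalar identity
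\[
a\ln(a/b)-a+b=\int_0^1\frac{(1-u)(a-b)^2}{(1-u)b+ua}\,du
\]
with weights $|\langle w_j|v_i\rangle|^2$.

Now let $\rho$ be the given state. By continuity we may assume that it has full rank. Put
\[
\rho_t:=t\rho+(1-t)\,\rho_{RW}\otimes\mathbf 1_Q/2,\qquad \sigma_t:=\mathbf 1_R\otimes\tr_R\rho_t .
\]
Both are affine in $t$, have constant trace, and are positive definite on an open interval containing $[0,1]$. On this interval $f(t)=I(R:Q|W)_{\rho_t}$ is smooth and non-negative. Since $f(0)=0$, we also have $f'(0)=0$. Moreover
\[
f(t)=S(R|W)_\rho+\tr\rho_t(\ln\rho_t-\ln\sigma_t).
\]
Let $J_{u,t}$ be the map $J_u$ for the pair $(\rho_t,\sigma_t)$, and put $h_u(t):=\langle\rho_t-\sigma_t,J_{u,t}^{-1}(\rho_t-\sigma_t)\rangle$. By \eqref{eq:integral}, $f(t)$ differs from $\int_0^1(1-u)h_u(t)\,du$ by a constant. The integrand is smooth in $(u,t)$, so
\begin{equation}\label{eq:remainder}
f(t)=\int_0^1(1-u)\big[h_u(t)-h_u(0)-t\,h_u'(0)\big]\,du .
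\end{equation}

Fix $u$. We have $J_{u,t}=(1-t)J_{u,0}+tJ_{u,1}$. Choose an orthonormal eigenbasis of $J_{u,0}^{-1/2}J_{u,1}J_{u,0}^{-1/2}$, with eigenvalues $\kappa_a>0$. Let $\alpha_a+t\beta_a$ be the coordinates of $J_{u,0}^{-1/2}(\rho_t-\sigma_t)$ in this basis. Then
\[
h_u(t)=\sum_a\frac{|\alpha_a+t\beta_a|^2}{1-t+t\kappa_a}.
\]
Write $\alpha_a+t\beta_a=\alpha_a(1-t+t\kappa_a)+t\gamma_a$, where $\gamma_a:=\beta_a-(\kappa_a-1)\alpha_a$. Expanding the square shows that $h_u(t)$ is an affine function of $t$ plus $\sum_a t^2|\gamma_a|^2/(1-t+t\kappa_a)$. Therefore
\[
\frac{1-t}{t^2}\big[h_u(t)-h_u(0)-t\,h_u'(0)\big]=\sum_a\frac{|\gamma_a|^2}{1+\kappa_a\,t/(1-t)} .
\]
This is non-increasing on $(0,1)$, and \eqref{eq:remainder} gives the first claim.

If $0<\eta\le2/3$, comparing $t=1-\eta$ with $t=1/3$ gives
\[
f(1-\eta)\le\frac{6(1-\eta)^2}{\eta}f(1/3)\le\frac6\eta f(1/3).
\]
If $\eta>2/3$, then $f(1-\eta)\le f(1/3)$ by data processing, so the final bound again holds. Whether the carrier is lost is independent of the state and visible in the output. Hence
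\[
I(R:\cN_{p',\eta}(Q)|W)=p'f(1-\eta)\le f(1/3)\le I(R:M(Q)|W),
\]
where the last step holds because $\cD_{1/3}$ factors through $M$. If $\eta=0$ then $p'=0$ and \eqref{eq:compare} is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Let $\tilde s:=(\hat\Lambda_1\otimes\dots\otimes\hat\Lambda_k)\circ g_X$, with record $r=(r_1,\dots,r_k)$. We omit the values of $r$ that have probability zero for every input. By a \emph{family} $P$ we mean a choice of a state $P_i(r)$ of $B_i$ for each $i$ and $r$. Let $\tilde s_P$ be the channel which produces $r$ as $\tilde s$ does, and outputs it together with $\bigotimes_iP_i(r)$. For a context $\mathsf C$, let $\Delta(P,\mathsf C)$ be the trace distance between the outputs of $\tilde s$ and $\tilde s_P$.

\medskip\noindent\emph{Step 1: an information bound.} Fix a context and an index $i$, and apply $\tilde s$ and then $T_1,\dots,T_{i-1}$. We claim that
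\begin{equation}\label{eq:info}
I(Z_{i-1}:B_i\,|\,r)\ \le\ 2iq\ln2\,/N^\ell .
\end{equation}
The channel $\hat\Lambda_i$ acts on a different system from the other links and from $T_1,\dots,T_{i-1}$, so we may apply it last. Before applying it, condition on any value of the other records $(r_j)_{j\ne i}$ that has positive probability. We bound $I(Z_j:C_i)$ in the conditioned states, for $j=0,\dots,i-1$.

For $j=0$, purify the initial state of $X\otimes Z_0$ by a system $Z^*$. The marginal on $Z_0Z^*$ is supported on a subspace of dimension at most $2^q$. The conditioned state arises by applying a completely positive map to $X$ and normalising, so its marginal on $Z_0Z^*$ is supported on the same subspace. By \eqref{eq:dim},
\[
I(Z_0:C_i)\le I(Z_0Z^*:C_i)\le2q\ln2 .
\]
For $1\le j<i$ the channel $T_j$ is narrow. With the notation of that definition,
\[
I(Z_j:C_i)\le I(Z''Y:C_i)=I(Z'':C_i)+I(Y:C_i|Z'')\le I(Z_{j-1}:C_i)+2q\ln2 .
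\]
The last step uses \eqref{eq:dim} and the fact that $Z''$ is obtained from $Z_{j-1}$ by a channel. Hence $I(Z_{i-1}:C_i)\le2iq\ln2$ in every conditioned state. Now apply Proposition~\ref{prop:contract} with $R=Z_{i-1}$, and average over the other records. This gives \eqref{eq:info}.

\medskip\noindent\emph{Step 2: a family for each context.} Given $\mathsf C$, let $P^{\mathsf C}_i(r)$ be the state of $B_i$ conditioned on $r$, when $\tilde s$ is applied to the initial state of $\mathsf C$. If $r$ has probability zero for that state, use the maximally mixed input instead. The channels $T_1,\dots,T_{i-1}$ touch neither $r$ nor $B_i$, so they do not change this conditional state.

Let $A_i$ be the channel which reads $r$, keeps it, and adjoins $P_i^{\mathsf C}(r)$. Let $\omega_i$ and $\omega'_i$ be the states of $r$ and $Z_i$ after $T_i$, when we use $\tilde s$ and $\tilde s_{P^{\mathsf C}}$ respectively. Then $\omega'_0=\omega_0$ and $\omega'_i=T_iA_i(\omega'_{i-1})$. On the other hand, \eqref{eq:pinsker} and \eqref{eq:info} show that $\omega_i$ is within trace distance $\sqrt{iq\ln2/N^\ell}$ of $T_iA_i(\omega_{i-1})$. Channels do not increase trace distance, so summing over $i$ gives
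\[
\Delta(P^{\mathsf C},\mathsf C)\ \le\ \sqrt{\ln2}\;\varepsilon_X .
\]

\medskip\noindent\emph{Step 3: one description for all contexts.} If two families differ by at most $\delta$ in trace distance in every entry, then their values of $\Delta$ differ by at most $k\delta$ in every context. The families $P^{\mathsf C}$ form a bounded subset of a finite-dimensional space, and $\sqrt{\ln2}<1$. We can therefore select finitely many of them, $(P^\theta)_{\theta\in\Theta}$, such that
\begin{equation}\label{eq:net}
\min_{\theta\in\Theta}\Delta(P^\theta,\mathsf C)\le\varepsilon_X\qquad\text{for every context }\mathsf C .
\end{equation}

Let $\mathcal K\subseteq\mathbb R^\Theta$ be the set of vectors $(\Delta(P^\theta,\mathsf C))_\theta$, as $\mathsf C$ ranges over all contexts. This set is convex. Given two contexts, toss a biased coin to choose between them, and keep the coin in every $Z_i$. The result is a context: in a narrow step, the coin is copied into both $Z'$ and $Z''$, and both systems $Y$ are embedded in $\mathbb C^{2^q}$. Its outputs are block diagonal in the coin, so its vector is the corresponding convex combination.

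By \eqref{eq:net}, $\mathcal K$ is disjoint from the open convex set $\{v: v_\theta>\varepsilon_X\text{ for all }\theta\}$. Take a non-zero linear functional whose values on $\mathcal K$ are at most its values on this set. It is bounded below on the latter, so its coefficients are non-negative. Normalising them gives a probability distribution $\nu$ on $\Theta$ with
\begin{equation}\label{eq:minimax}
\sum_\theta\nu(\theta)\,\Delta(P^\theta,\mathsf C)\le\varepsilon_X\qquad\text{for every context }\mathsf C .
\end{equation}
Let $\hat s_X$ apply $\tilde s$ and output an independent sample $\theta$ from $\nu$, and put $P_i(\theta,r):=P^\theta_i(r)$. In any context the outputs of $\hat s_X$ and $\hat s'_X$ are block diagonal in $\theta$, so their trace distance is the left side of \eqref{eq:minimax}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
A separable state of two qubits has overlap at most $1/2$ with any Bell state. A separable state of $\mathbb C^d\otimes\mathbb C^d$ has weight at most $1/2$ on the antisymmetric subspace. In (1) and (2) we take the input to be maximally entangled with a reference $R$. A measure-and-prepare channel leaves $R$ and $Y$ in a separable state.

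\medskip\noindent(1) Send the $q$ qubits of $X$ without encoding. Let $Y$ hold the first qubit that arrives together with its index, or else a failure flag. This needs dimension $2q+1\le2^q$, as $q\ge3$. Consider the test which reads the index $i$, and checks that the qubit forms the original Bell state with the $i$th qubit of $R$. It is passed with probability
\[
\big(1-(1-p)^q\big)\big(1-\tfrac34\eta\big)\ge\tfrac34(1-e^{-3})>0.7 .
\]
Separable states pass with probability at most $1/2$.

\medskip\noindent(2) Put $d=2^q$. We first show that a noiseless link can transmit a $d$-level system exactly, with heralded success probability at least $p/2$. Arrange carriers in $d$ rows of length $w$. Let $e_{ab}$ be the bit string with a single $1$, in row $a$ and column $b$, and encode
\[
\ket a\ \mapsto\ w^{-1/2}\sum_{b=1}^w\ket{e_{ab}} .
\]
Let $t$ be the least number of carriers that arrive in any row. The receiver selects $t$ of the arrivals in each row, and measures whether the selected carriers contain a $1$. This happens with probability $t/w$, whatever the input. In that event all other carriers are in the state $\ket0$, and the selected ones hold the input under a known isometry, which the receiver inverts. By the law of large numbers $\mathbb E[t]/w\to p$ as $w\to\infty$. Fix $w$ with $\mathbb E[t]/w\ge p/2$.

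The totally antisymmetric unit vector in $(\mathbb C^d)^{\otimes d}$ has a maximally mixed marginal on its first factor. It is therefore obtained from the maximally entangled state of $R\otimes X$ by an isometry $X\to(\mathbb C^d)^{\otimes(d-1)}$. Use this isometry as the emission, and transmit each of the $d-1$ factors as above, on separate carriers. Let $Y$ be the first factor recovered, or a fixed state if there is none. Some factor is recovered with probability at least
\[
1-(1-p/2)^{d-1}\ge1-e^{-2}>5/6 ,
\]
and then the state of $R\otimes Y$ lies in the antisymmetric subspace. Since $5/6-1/2=1/3$, the claim follows.

\medskip\noindent(3) Send the qubits of $X$ and $X'$ without encoding. The mechanism at $W$ finds the first index $i$ at which both qubits arrive, measures that pair in the Bell basis, and outputs $i$ with the outcome $z$. If there is no such index it outputs a fixed pair. There are $4q\le2^q$ possible outputs.

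As input take $q$ Bell pairs shared between $X$ and $X'$, with independent uniformly random labels. Call an output $(i,z)$ correct if $z$ is the label of the $i$th pair. The model is correct with probability at least
\[
(1-e^{-3})\,\frac{1+3(1-\eta)^2}{4}>0.8 .
\]
Any channel $c\circ(\tau_X\otimes\tau_{X'})$ is a measurement with separable effects $E_{i,z}$. Let $\Pi_{i,z}$ be the projector onto the Bell state $z$ of the $i$th pair, tensored with the identity on the other pairs. The probability that this measurement is correct is
\[
4^{-q}\sum_{i,z}\tr(E_{i,z}\Pi_{i,z})\le4^{-q}\sum_{i,z}\tfrac12\tr E_{i,z}=\tfrac12 .
\]
Hence for some choice of labels the two output distributions differ by at least $3/10$.
\end{proof}

\section{Comparison with the literature}\label{app:compare}

\begin{remark}[Quantum Darwinism]
The theorems of \cite{BPH,QiRanard} differ from Theorem~\ref{thm:darwin}(2) in three respects. Each change is necessary for a bound polynomial in $q$.
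\begin{enumerate}
\item \emph{Noise}: They assume none. Proposition~\ref{prop:sharp}(2) shows that $p$ must then be exponentially small.
\item \emph{Size of the carriers}: They allow parts of the environment to have any dimension. If carriers of dimension $2^q$ are allowed, the factors in the proof of Proposition~\ref{prop:sharp}(2) can be sent directly. Noise then lowers the distance by at most $\eta$.
\item \emph{Order of quantifiers}: They allow the input to depend on the fragment, whereas we take the worst input and then a random fragment. To see that this matters, let $n=\lceil3/p\rceil$, and let the input consist of a qubit and an address in $\{1,\dots,n\}$. The channel places the qubit on the addressed carrier. Here $q=O(\log(1/p))$, yet every non-empty fragment receives half of a Bell pair for a suitable input. For $\eta\le1/3$ its channel is therefore at distance at least $1/4$ from all measure-and-prepare channels. A random fragment is non-empty with probability at least $1-e^{-3}$.
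\end{enumerate}
\end{remark}

\begin{remark}[Abstraction maps]
The abstractions of \cite{LT} are exact, and their maps $\tau_X$ are required to be epic. Ours are approximate, and we do not impose the second condition, because Theorem~\ref{thm:main} would then be false. An epic measurement has linearly independent effects, so on a qubit it has at most four. Let a qubit vertex perform $M$ and send the outcome to a sink by a long repetition code. The six effects of $M$ have rank one and are pairwise non-proportional, so $M$ is not a classical post-processing of any measurement with four effects. By compactness it is at a positive distance from all such post-processings, and this distance does not depend on $p$.
\end{remark}

\end{document}
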